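# How Many Coordinates Does Matching Pursuit Need in High Dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Inner Product Search (MIPS) with gap $\Delta$ can be solved from $\tilde O(1/\Delta^2)$ coordinates, whatever the dimension. This has been proposed as a way to accelerate Matching Pursuit (MP), which solves one MIPS problem per step. We determine how many coordinates any algorithm must read to reproduce $k$ steps of a pursuit, assuming bounded entries, atoms of roughly unit norm, and gap $\Delta$ at every step. If the residuals have entries at most $\sigma\le\sqrt k$, the answer for MP is $\tilde\Theta((\sigma k)^{2/3}/\Delta^2)$. With no bound on the residuals it is $\tilde\Theta(k/\Delta^2)$. For Orthogonal Matching Pursuit (OMP) it is $\tilde\Theta(k\sigma^2/\Delta^2)$, provided $k\gtrsim\log(\sigma/\Delta)$. With no bound on the residuals, the cost of OMP is exponential in $k$, with base tending to $4$ as $\Delta\sqrt k\to0$. The lower bounds hold for adaptive randomized algorithms in sufficiently high dimension, with more than $k$ atoms and $1\lesssim k\lesssim\Delta^{-2}$. All upper bounds are attained by running the pursuit on one uniform sample of coordinates, without incoherence or eigenvalue assumptions.

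## 1 Introduction

In Maximum Inner Product Search (MIPS), the input is a query $q\in\mathbb R^d$ and atoms $v_1,\dots,v_n\in\mathbb R^d$, and the output is

$$i^*=\arg\max_{i\in[n]}\langle q,v_i\rangle,\qquad \langle q,v\rangle=\frac1d\sum_{j=1}^d q_jv_j. \tag{1}$$

Tiwari et al. [1] showed that the cost of this problem need not grow with $d$. When the entries are bounded and the best atom wins by $\Delta$, their algorithm BanditMIPS samples $\tilde O(1/\Delta^2)$ coordinates. They suggest caching one set of coordinates as a warm start for a batch of queries. They also apply BanditMIPS to Matching Pursuit (MP), reasoning that a faster search should give a faster pursuit, and they observe dimension-free cost over five steps on a synthetic song.

We ask how far this can go. A batch of $k$ bounded queries fixed in advance needs only $O(\Delta^{-2}\log(nk))$ coordinates in total, by a union bound. The queries of a pursuit, however, are residuals. They depend on earlier coefficients, which must themselves be estimated from the sampled coordinates.

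Table 1 gives the resulting cost for MP and for Orthogonal Matching Pursuit (OMP).

**Table 1.** Coordinates needed to reproduce $k$ steps with gap $\Delta$, up to constant and logarithmic factors. The normalization is given in Section 2. The lower bounds require large $d$, $n>k$, and $1\lesssim k\lesssim\Delta^{-2}$.

| Pursuit | Bound on residual entries | Lower bound | Upper bound |
|---|---|---|---|
| MP | $1\le\sigma\le\sqrt k$ | $(\sigma k)^{2/3}/\Delta^2$ | $(\sigma k)^{2/3}/\Delta^2$ |
| MP | none | $k/\Delta^2$ | $k/\Delta^2$ |
| OMP | $\sigma\ge 1$, with $k\gtrsim\log(\sigma/\Delta)$ | $k\sigma^2/\Delta^2$ | $k\sigma^2/\Delta^2$ |
| OMP | none | $(4-O(\Delta\sqrt k))^k$ | $k4^k/\Delta^4$ |

When $\sigma=O(1)$, every individual search satisfies the assumptions of BanditMIPS. Even then, MP costs $k^{2/3}$ times as many coordinates as one search, and OMP costs as many as $k$ unrelated searches. Without a bound on the residuals, the worst case over $k$ is about $\Delta^{-4}$ for MP and $2^{\Theta(1/\Delta^2)}$ for OMP. No improvement to the MIPS subroutine can reduce these costs.

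### 1.1 Related work

**Sampling for MIPS:** BoundedME [2] and BanditMIPS [1] treat atoms as arms and coordinate-wise products as rewards. Their guarantees concern a given query. The application to MP in [1] is experimental.

**Randomized pursuits:** MP was introduced by Mallat and Zhang [3]; for OMP see [4]. Randomized variants subsample atoms [5], or both atoms and coordinates [6]. Recovery guarantees for stochastic greedy methods [7] and for perturbed OMP [8] use restricted convexity or isometry assumptions.

**Greedy regression:** With coordinates viewed as observations, MP is $L_2$-boosting. The closest earlier analysis is due to Bühlmann [9], who also makes no assumption on correlations between atoms. His comparison of sample and population residuals loses a factor exponential in the number of steps. Along a path with positive gaps, we show that the correct factor is $(\sigma k)^{1/3}$ for $\sigma\le\sqrt k$. Other work bounds prediction error [10], or studies selection under eigenvalue and sparsity conditions [11]. We know of no earlier information-theoretic lower bound for reproducing the steps of a pursuit.

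**Techniques we borrow:** Lemma 3 uses the inequality behind Jones's convergence proof for projection pursuit [12]. The upper bound for OMP uses the least-squares stability argument of Cohen, Davenport and Leviatan [13]. The exponential example adapts Wilkinson's worst case for partial pivoting [14]. The lower bounds are organized by the standard two-point method [15].

## 2 Preliminaries and Notation

We use the normalized inner product in (1) and its norm $\|\cdot\|$. Products of vectors are coordinate-wise. For coefficient vectors, $|\cdot|$ is the usual Euclidean norm. Throughout, $n\ge2$ and

$$\|q\|_\infty\le1,\qquad \|v_i\|_\infty\le10,\qquad \tfrac12\le\|v_i\|^2\le2. \tag{2}$$

Both pursuits start from $r_0=q$. Step $t$ selects

$$i_t=\arg\max_i|\langle r_{t-1},v_i\rangle|,\qquad u_t=v_{i_t},$$

which is MIPS over the atoms and their negatives. MP then sets $r_t=r_{t-1}-c_tu_t$, where $c_t=\langle r_{t-1},u_t\rangle/\|u_t\|^2$. OMP lets $r_t$ be the component of $q$ orthogonal to $u_1,\dots,u_t$.

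Fix $\Delta\in(0,1]$ and $\sigma\in[1,\infty]$. An instance satisfying (2) is a **$(k,\Delta,\sigma)$-instance** for a pursuit if, for every $t\le k$,

$$|\langle r_{t-1},u_t\rangle|-\max_{i\ne i_t}|\langle r_{t-1},v_i\rangle|\ge\Delta
\qquad\text{and}\qquad \|r_{t-1}\|_\infty\le\sigma .$$

In both pursuits, $r_t$ is orthogonal to $u_t$ and to $r_{t-1}-r_t$. Therefore

$$\|r_{t-1}\|^2-\|r_t\|^2=\|r_{t-1}-r_t\|^2\ge\Delta^2/2,\qquad\text{so}\qquad k\Delta^2\le2. \tag{3}$$

An algorithm receives all of $q$ for free. It may *open* a coordinate $j$, which reveals $v_{1j},\dots,v_{nj}$. Its choices may be adaptive and randomized, and its computation is unrestricted.

Fix $n$ and an error probability $\delta\le1/8$. Let $N_{\rm MP}(k,\Delta,\sigma)$ be the least $m$ such that, for every $d$, some algorithm opens at most $m$ coordinates and returns $(i_1,\dots,i_k)$ with probability at least $1-\delta$ on every $(k,\Delta,\sigma)$-instance for MP. Define $N_{\rm OMP}$ in the same way.

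## 3 Algorithm

All our upper bounds use the cache suggested in [1] as the only source of data.

> **Algorithm 1: Cached pursuit**
>
> **Input:** query $q$, atoms $v_1,\dots,v_n$, number of steps $k$, sample size $m$.
>
> 1. Draw a multiset $\mathcal S$ of $m$ independent uniform coordinates and open them.
> 2. Run $k$ steps of the pursuit with the inner product $\langle f,g\rangle_{\mathcal S}=\frac1m\sum_{j\in\mathcal S}f_jg_j$.
> 3. Return the selected indices.

Ties and atoms that vanish on $\mathcal S$ may be handled arbitrarily. We say that the algorithm *succeeds* if it returns $(i_1,\dots,i_k)$ with probability at least $1-\delta$.

## 4 Theoretical Analysis

Let $C$ be a sufficiently large absolute constant. The lower bounds assume

$$k\ge C,\qquad n\ge k+1,\qquad \Delta\le\frac1{C\sqrt k}. \tag{4}$$

By (3), the last condition is necessary up to its constant. Parts (a) below are proved in Appendix A, and parts (b) in Appendix B.

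**Analysis of Matching Pursuit:**

**Theorem 1.** *Let $\bar\sigma=\min\{\sigma,\sqrt k\}$.*

*(a) Algorithm 1 succeeds on every $(k,\Delta,\sigma)$-instance for MP if*
$$m\ge C\,\frac{(\bar\sigma k)^{2/3}}{\Delta^2}\log\frac{nk}\delta .$$

*(b) Under (4),*
$$N_{\rm MP}(k,\Delta,\sigma)\ge\frac1C\,\frac{(\bar\sigma k)^{2/3}}{\Delta^2}\log\frac1\delta .$$

**Discussion of the exponent $2/3$:** To first order, the accumulated sampling error is the sample mean of $Z=\sum_ta_tu_tr_t$, where $\sum_ta_t^2=O(1)$. Average the residuals over windows of $\ell$ steps. Greedy selection limits the movement within a window, which contributes $O(\sqrt\ell)$ to $\|Z\|$. Boundedness limits the movement of the average, which contributes $O(\bar\sigma k/\ell)$. The two balance at $\ell=(\bar\sigma k)^{2/3}$.

The hard instance attains this balance. On a small fraction of the coordinates, its residual traces a spiral that turns by one radian every $\ell$ steps. A slight bias among those coordinates perturbs the coefficients, and the perturbations add up in the last search.

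**Analysis of Orthogonal Matching Pursuit:**

**Theorem 2.** *Let $\sigma<\infty$.*

*(a) Algorithm 1 succeeds on every $(k,\Delta,\sigma)$-instance for OMP if $m\ge Ck\sigma^2\Delta^{-2}\log(nk/\delta)$.*

*(b) If (4) holds and $k\ge C\log(\sigma/\Delta)$, then*
$$N_{\rm OMP}(k,\Delta,\sigma)\ge\frac1C\,\frac{k\sigma^2}{\Delta^2}\log\frac1\delta .$$

**Theorem 3.** *(a) Algorithm 1 succeeds on every $(k,\Delta,\infty)$-instance for OMP if $m\ge Ck4^k\Delta^{-4}\log(nk/\delta)$.*

*(b) Under (4),*
$$N_{\rm OMP}(k,\Delta,\infty)\ge\frac1C\left(2-8000\,\Delta\sqrt k\right)^{2k}\log\frac1\delta .$$

For example, take $n=k+1$ and constant $\delta$. At $\Delta=1/k$, Theorem 3 gives $N_{\rm OMP}=4^{(1+o(1))k}$. At $k=\lfloor(C\Delta)^{-2}\rfloor$, it gives $N_{\rm OMP}=2^{\Theta(1/\Delta^2)}$.

None of the individual searches is responsible for this cost. If a residual $r$ were given, sampling coordinates in proportion to $|r_j|$ would give unbiased estimates bounded by $10$. Then $O(\Delta^{-2}\log(n/\delta))$ coordinates would solve that search.

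**Discussion of tightness:** In Theorems 1 and 2, the bounds agree up to constants when $\delta\le1/(nk)$, and up to a factor $O(\log(nk))$ otherwise. In each hard pair of instances, the first $k-1$ selections agree and the last selection is a new atom. The lower bounds therefore apply even if the first $k-1$ selections are given, or if only the set of selected atoms is required.

## 5 Conclusions and Limitations

Under a gap assumption, the number of coordinates needed for a pursuit remains independent of the dimension. It must, however, grow with the number of steps, at the rates in Table 1. In the ranges of Theorems 1 and 2, adaptive or weighted sampling improves on a uniform cache by at most a logarithmic factor in the worst case.

We count distinct coordinates, whereas [1] counts multiplications. Our lower bounds also bound the number of atom entries read, and hence the running time, but we do not claim that they are tight for those measures. They concern exact reproduction of the selections when the atoms must be read and have not been preprocessed. They do not apply to a known dictionary, such as the sinusoids in the experiment of [1]. Nor do they apply to algorithms that only seek some good sparse approximation.

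## Appendix A: Proofs of the Upper Bounds

### A.1 Common tools

Write $Ef$ and $\hat Ef$ for the averages of $f$ over $[d]$ and over $\mathcal S$. Put $\psi=\sqrt{\log(nk/\delta)/m}$. Fix any family of $O(nk^2)$ vectors that do not depend on $\mathcal S$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every $f$ in the family satisfies

$$|\hat Ef-Ef|=O\big(\|f\|\psi+\|f\|_\infty\psi^2\big). \tag{5}$$

Let $\hat r_t$ be the residuals of the pursuit on $\mathcal S$ when it is *forced* to select the true atoms $u_1,u_2,\dots$. It suffices to prove that

$$|\langle\hat r_K,v\rangle_{\mathcal S}-\langle r_K,v\rangle|<\Delta/2\qquad\text{for all }0\le K<k\text{ and all atoms }v. \tag{6}$$

The gap condition then shows, by induction on the step, that Algorithm 1 coincides with the forced run.

**Lemma 1.** *In any positive semidefinite inner product, let $u_1,\dots,u_K$ have squared norms at least $1/4$. Let $L$ be the lower triangle of their Gram matrix, including the diagonal. If $Lh=\xi$, then $|h|\le8|\xi|$, and $\|\sum_{s\le t}h_su_s\|\le4|\xi|$ for all $t$.*

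*Proof.* Expanding the square gives
$$\Big\|\sum_{s\le t}h_su_s\Big\|^2+\sum_{s\le t}h_s^2\|u_s\|^2=2\sum_{s\le t}h_s\xi_s\le2|h||\xi|.$$
Taking $t=K$ proves the first claim, and the second follows. ∎

### A.2 Proof of Theorem 1(a)

Since $\sum_{t\le k}c_t^2\|u_t\|^2\le\|q\|^2\le1$, we have $\sum_{t\le k}c_t^2\le2$. Hence, for $t<k$,
$$\|r_t\|_\infty\le\min\{\sigma,\ 1+10\sqrt{2k}\}\le16\bar\sigma .$$

Fix $K<k$ and an atom $v$. Apply the projections of MP to $v$ in reverse order:
$$w_K=v,\qquad w_{t-1}=w_t-a_tu_t,\qquad a_t=\langle w_t,u_t\rangle/\|u_t\|^2 .$$
Then $\langle w_{t-1},u_t\rangle=0$, $\|w_t\|^2\le2$, $\sum_ta_t^2\le4$, and $\|w_t\|_\infty=O(\sqrt k)$. Define
$$Z=\sum_{t=1}^Ka_tu_tr_t,\qquad \xi_t=\langle r_t,u_t\rangle_{\mathcal S},\qquad \xi'_t=\langle w_{t-1},u_t\rangle_{\mathcal S}.$$
Note that $EZ=0$ and $\|Z\|_\infty=O(\bar\sigma\sqrt k)$.

**Lemma 2.** *If $\hat Eu_t^2\ge1/4$ for all $t\le K$, then*
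$$\big|\langle\hat r_K,v\rangle_{\mathcal S}-\langle r_K,v\rangle_{\mathcal S}+\hat EZ\big|\le8|\xi||\xi'| .$$

*Proof.* Let $h_t$ be the coefficient of the forced run minus $c_t$, so that $\hat r_t=r_t-\sum_{s\le t}h_su_s$. Let $\hat L$ be the lower triangle of the sample Gram matrix of $u_1,\dots,u_K$. The equations $\langle\hat r_t,u_t\rangle_{\mathcal S}=0$ say that $\hat Lh=\xi$.

From $v=w_{s-1}+\sum_{t=s}^Ka_tu_t$ we get $\langle v,u_s\rangle_{\mathcal S}=\xi'_s+(\hat L^{\mathsf T}a)_s$. Therefore
$$\langle\hat r_K,v\rangle_{\mathcal S}=\langle r_K,v\rangle_{\mathcal S}-a^{\mathsf T}\xi-h^{\mathsf T}\xi' .$$
Finally, $a^{\mathsf T}\xi=\hat EZ$, and $|h|\le8|\xi|$ by Lemma 1. ∎

**Lemma 3.** $\|Z\|=O((\bar\sigma k)^{1/3})$.

*Proof.* Greedy selection gives $|\langle r_t,v_i\rangle|\le2|c_{t+1}|$ for all $i$ and all $t<k$. For $t+j\le K$, it follows that
$$\|r_t-r_{t+j}\|^2=\sum_{s=1}^jc_{t+s}\langle u_{t+s},r_t-r_{t+j}\rangle\le2\big(|c_{t+1}|+|c_{t+j+1}|\big)\sum_{s=1}^j|c_{t+s}| .$$
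By Cauchy–Schwarz, the sum of these bounds over $t$ is at most $8j$.

Put $\tilde r_t=r_t$ for $t\le K$ and $\tilde r_t=0$ for $t>K$. At most $j$ indices satisfy $t\le K<t+j$, and each has $\|r_t\|\le1$. Thus $\sum_{t=1}^K\|r_t-\tilde r_{t+j}\|^2\le9j$.

For an integer $\ell\ge1$, let $\bar r_t=\frac1\ell\sum_{j=0}^{\ell-1}\tilde r_{t+j}$. By convexity, $\sum_{t=1}^K\|r_t-\bar r_t\|^2\le9\ell$. Hence
$$\Big\|\sum_{t=1}^Ka_tu_t(r_t-\bar r_t)\Big\|\le10\sum_{t=1}^K|a_t|\,\|r_t-\bar r_t\|\le60\sqrt\ell .$$

For the rest of $Z$, use $a_tu_t=w_t-w_{t-1}$ and $\bar r_{K+1}=0$ to sum by parts:
$$\sum_{t=1}^Ka_tu_t\bar r_t=-w_0\bar r_1+\frac1\ell\sum_{t=1}^Kw_t(\tilde r_t-\tilde r_{t+\ell}).$$
Since $\|w_t\|\le\sqrt2$ and $\|\tilde r_t\|_\infty\le16\bar\sigma$, this has norm $O(\bar\sigma+\bar\sigma k/\ell)$. Take $\ell=\lceil(\bar\sigma k)^{2/3}\rceil$ and use $\bar\sigma\le(\bar\sigma k)^{1/3}$. ∎

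We now prove (6). The hypothesis on $m$ says that $\psi\le C^{-1/2}\Delta(\bar\sigma k)^{-1/3}$. By (3), $\psi\sqrt k=O(1)$. Apply (5) to the vectors $r_Kv$, $u_t^2$, $w_{t-1}u_t$ and $Z$, for all choices of $K$, $v$ and $t$. These depend only on the instance.

Vectors of the first three kinds have norm $O(1)$ and supremum norm $O(\sqrt k)$, so their deviations are $O(\psi)$. In particular, Lemma 2 applies, and
$$|\xi||\xi'|=O(k\psi^2)=O(C^{-1}k^{1/3}\Delta^2)=O(\Delta/C).$$
By Lemma 3,
$$|\hat EZ|=O\big((\bar\sigma k)^{1/3}\psi+\bar\sigma\sqrt k\,\psi^2\big)=O(\Delta/\sqrt C).$$
The left side of (6) is therefore $O(\Delta/\sqrt C)$, which suffices for large $C$. ∎

### A.3 Proof of Theorem 2(a)

For $1\le s<k$, let $\phi_s=(r_{s-1}-r_s)/\|r_{s-1}-r_s\|$. Then $\phi_1,\dots,\phi_K$ is an orthonormal basis of the span of $u_1,\dots,u_K$. By (3), $\|\phi_s\|_\infty\le3\sigma/\Delta$.

We use the matrix Chernoff bound [16]. Consider $m$ independent positive semidefinite matrices of dimension at most $k$, each with mean $I$ and norm at most $R$. Their average has least eigenvalue at least $1/2$, except with probability at most $ke^{-m/(8R)}$. Taking $R=9k\sigma^2/\Delta^2$, we find that the sample Gram matrix of $\phi_1,\dots,\phi_{k-1}$ is at least $I/2$ with probability at least $1-\delta/2$.

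The hypothesis on $m$ gives $\psi\le\Delta/(\sigma\sqrt{Ck})$. Apply (5) to all $r_Kv$ and to all $r_K\phi_s$ with $s\le K<k$. The former have deviation $O(\Delta/\sqrt C)$. The latter have mean zero, norm at most $\sigma$, and supremum norm at most $3\sigma^2/\Delta$. Thus $\langle r_K,\phi_s\rangle_{\mathcal S}=O(\Delta/\sqrt{Ck})$.

On $\mathcal S$, the vector $r_K-\hat r_K$ is the sample projection of $r_K$ onto the span of $\phi_1,\dots,\phi_K$. Hence
$$\|r_K-\hat r_K\|_{\mathcal S}^2\le2\sum_{s\le K}\langle r_K,\phi_s\rangle_{\mathcal S}^2=O(\Delta^2/C).$$
Since $\|v\|_{\mathcal S}\le10$, (6) follows. ∎

### A.4 Proof of Theorem 3(a)

Write $q-r_K=\sum_{s\le K}x_su_s$. For $t\le K$, take the inner product with $r_{t-1}$:
$$\sum_{s=t}^Kx_s\langle u_s,r_{t-1}\rangle=\langle q-r_K,r_{t-1}\rangle\in[-1,1].$$
Among the inner products on the left, the one with $s=t$ has the largest absolute value, and that value is at least $\Delta$. Therefore
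$$|x_t|\le1/\Delta+\sum_{s>t}|x_s|,\qquad\text{so}\qquad \sum_s|x_s|\le(2^K-1)/\Delta .$$
Thus $\|r_K\|_\infty\le10\cdot2^k/\Delta$. Apply Theorem 2(a) with this value of $\sigma$, enlarging the constant. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Common tools

We describe instances by functions on a finite set $X\times Y$. For a distribution $\pi$ on $Y$, inner products are expectations under $\mathrm{Unif}(X)\times\pi$. Supremum norms are taken over the support of this measure.

**Lemma 4.** *Let $q,v_1,\dots,v_{k+1}$ be functions on $X\times Y$, with $q$ depending only on $x$. Suppose that under each of two distributions $\pi,\pi'$:*

- *condition (2) holds, with $1/2<\|v_i\|^2<2$;*
- *the first $k$ steps of the pursuit have gaps greater than $\Delta$;*
- *$\|r_t\|_\infty<\sigma$ for all $t<k$.*

*If $i_k$ differs under $\pi$ and $\pi'$, then for every $n\ge k+1$ the pursuit satisfies*
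$$N(k,\Delta,\sigma)\ge\frac{\log(1/\delta)}{3\,\mathrm{KL}(\pi\|\pi')}.$$

*Proof.* If $n>k+1$, append an independent sign to $x$ and let every extra atom equal that sign. These atoms are orthogonal to all the residuals, so the hypotheses still hold.

Let $d$ be a multiple of $|X|$. Give coordinate $j$ the values of the functions at $(x_j,y_j)$, where $x_j$ cycles through $X$. The $y_j$ are drawn independently, either all from $\pi$ or all from $\pi'$. As $d\to\infty$, the empirical distribution of $(x_j,y_j)$ converges in probability to the corresponding product measure.

For the fixed sequence of selected atoms, the residuals are continuous in the measure. For OMP this uses the linear independence of those atoms, which follows from the positive gaps. So with probability $1-o(1)$ we obtain a $(k,\Delta,\sigma)$-instance with the same selections as in the limit.

An algorithm opening $m$ coordinates therefore distinguishes $\pi$ from $\pi'$ with both error probabilities at most $\delta+o(1)$. The query is identical in the two cases, and opening a new coordinate reveals at most $y_j$. By the chain rule, the transcripts have divergence at most $m\,\mathrm{KL}(\pi\|\pi')$. The Bretagnolle–Huber inequality [15] says that the two error probabilities sum to at least $\frac12\exp(-m\,\mathrm{KL}(\pi\|\pi'))$. Let $d\to\infty$, and use $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

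The next lemma keeps queries and residuals uniformly bounded.

**Lemma 5.** *Let $\mathcal B\subset\mathbb R^J$ be finite, with $\sum_{b\in\mathcal B}|b|^2\le R^2$. There are orthonormal mean-zero functions $e_1,\dots,e_J$ on $X=\{\pm1\}^J$ such that $\|e_t\|_\infty\le\sqrt2$ and*
$$\Big\|\sum_{s\le t}b_se_s\Big\|_\infty\le3R\qquad\text{for all }b\in\mathcal B\text{ and }t\le J.$$

*Proof.* We construct the functions in order. Let $W_t=(\sum_{s\le t}b_se_s)_{b\in\mathcal B}$. Let $\mathcal E_t$ be the event that $|W_s|\le\sqrt2R$ for all $s<t$, and set
$$e_t=x_t\mathbf 1_{\mathcal E_t}/\sqrt{\Pr(\mathcal E_t)}.$$
These are martingale differences of unit variance, so they are orthonormal and $\mathbb E|W_{t-1}|^2\le R^2$. Doob's maximal inequality gives $\Pr(\mathcal E_t)\ge1/2$, and hence $|e_t|\le\sqrt2$. Each step of $W$ has length at most $\sqrt2R$, and $W$ stops once it leaves the ball of radius $\sqrt2R$. ∎

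Under every product measure, these functions are orthogonal to all functions of $y$. For the rest of the appendix, $K=k-1$.

### B.2 Proof of Theorem 1(b)

**Parameters.** Redefine $\bar\sigma=\min\{\sigma,\sqrt K\}$, which changes only constants. Let $\kappa$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ below do not depend on $\kappa$. By (4), we may assume that $K$ is large and $\Delta\le\kappa^3/(64\sqrt K)$. Set
$$\ell=(\bar\sigma K)^{2/3},\qquad \nu=\frac{\bar\sigma\sqrt K}{\ell},\qquad p=\frac{\kappa K}{\ell^2},\qquad \beta=\frac\kappa{\sqrt K},\qquad \eta=\frac{64\Delta}{\kappa^2p\nu\ell}.$$
Then
$$\sqrt K\le\ell\le K,\qquad \nu\le1,\qquad p\le\kappa,\qquad p\nu^2\ell=\kappa,\qquad \eta p\nu\ell\le\beta. \tag{7}$$
In particular, $\eta\le\beta\nu/\kappa\le K^{-1/2}$.

**Two spirals.** Identify $\mathbb R^2$ with $\mathbb C$, with dot product $z\cdot z'=\operatorname{Re}(z\overline{z'})$. For $0\le t\le K$, define
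$$A_t=\ell\Big(1-\frac tK\Big)e^{\mathrm it/\ell},\qquad B_t=-\mathrm i\,\nu\ell\,\frac tK\,e^{\mathrm it/\ell}.$$
For $1\le t\le K$, their increments are
$$\alpha_t:=A_{t-1}-A_t=\ell e^{\mathrm it/\ell}\Big[\Big(1-\frac tK\Big)(e^{-\mathrm i/\ell}-1)+\frac{e^{-\mathrm i/\ell}}K\Big],$$
$$\gamma_t:=B_t-B_{t-1}=-\mathrm i\nu\ell e^{\mathrm it/\ell}\Big[\frac tK(1-e^{-\mathrm i/\ell})+\frac{e^{-\mathrm i/\ell}}K\Big].$$
Thus $|\alpha_t|\le2$ and $|\gamma_t|\le2\nu$. Put $\varepsilon_t=(-1)^t$. For every interval $I\subseteq[K]$,
$$\sum_I\alpha_t=O(\ell),\qquad\sum_I\gamma_t=O(\nu\ell),\qquad\sum_I\varepsilon_t\alpha_t=O(1),\qquad\sum_I\varepsilon_t\gamma_t=O(\nu). \tag{8}$$
The first two sums telescope. The last two bounds follow by Abel summation, because the brackets are affine in $t$ and the powers of $-e^{\mathrm i/\ell}$ have bounded partial sums.

We need two further facts. First,
$$\alpha_t\cdot A_{t-1}=|A_{t-1}|\Big(\frac\ell K+|A_t|\big(1-\cos\tfrac1\ell\big)\Big). \tag{9}$$
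This is nonnegative, decreasing in $t$, and at most $\ell^2/K+1/2$. Second, since $A_t\cdot B_t=0$,
$$\sum_{t=1}^K\alpha_t\cdot B_t=\nu\ell^2\sin\tfrac1\ell\,\sum_{t=1}^K\frac{t(K+1-t)}{K^2}\ge\frac{\nu\ell K}8. \tag{10}$$

**The distributions.** Let $y=(\omega,\chi)\in\{0,1,\mathrm i\}\times\{\pm1\}$. The distribution $\pi_\eta$ gives mass $p(1+\eta\chi)/2$ to each point with $\omega\ne0$, and mass $1-2p$ to $(0,1)$. We compare it with $\pi_0$. Their divergence is
$$\mathrm{KL}(\pi_0\|\pi_\eta)=-p\log(1-\eta^2)\le2p\eta^2=\frac{8192\,\Delta^2}{\kappa^5\ell}. \tag{11}$$

**The first $K$ atoms.** Let $e_0,\dots,e_{K+2}$ be orthonormal mean-zero functions of $x$, to be chosen below. For $t\in[K]$, put
$$g_t=\frac{2e_t-e_{t-1}}{\sqrt5},\qquad v_t=g_t+\varepsilon_t\,(\omega\cdot\alpha_t)+\chi\,(\omega\cdot\gamma_t).$$
The Gram matrix $T$ of the $g_t$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-2/5$. Its least eigenvalue is at least $1/5$. Under $\pi_\eta$, the Gram matrix of the $v_t$ is $T+pU+\eta pM$, where
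$$U_{ts}=\varepsilon_t\varepsilon_s\,\alpha_t\cdot\alpha_s+\gamma_t\cdot\gamma_s,\qquad M_{ts}=\varepsilon_t\,\alpha_t\cdot\gamma_s+\varepsilon_s\,\gamma_t\cdot\alpha_s .$$
Let $L_\eta$ be its lower triangle, including the diagonal, and let $L_0$ be the corresponding matrix under $\pi_0$. By (7) and (8), for every $t$ and every interval $I$,
$$p\sum_{s\in I}U_{ts}=O(\kappa),\qquad \eta p\sum_{s\in I}M_{ts}=O(\beta),\qquad \eta p\sum_{s\in I}\varepsilon_sM_{ts}=O(\beta). \tag{12}$$

**The query and the last two atoms.** Define vectors in $\mathbb R^K$ by
$$b=\beta L_0\mathbf 1,\qquad \tau=\beta L_\eta^{\mathsf T}\varepsilon .$$
By (12), $b_t=O(\beta)$, so $|b|=O(\kappa)$. Using (8), (12), $\sum_{s\ge t}\alpha_s=A_{t-1}$ and $p\nu^2\le\beta$, we get
$$\tau_t=\beta\varepsilon_t\Big(1+\tfrac25\mathbf 1_{t<K}+p\,\alpha_t\cdot A_{t-1}\Big)+O(\beta^2).$$
By (9), the factor in parentheses is positive, decreasing, and at most $2$. Since the signs alternate and $K\beta^2=\kappa^2$,
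$$|\tau|=O(\kappa)\qquad\text{and}\qquad\sum_{t\in I}\tau_t=O(\kappa)\ \text{ for every interval }I. \tag{13}$$

Let $f_b$ and $f_\tau$ be the elements of the span of the $g_t$ with $\langle f_b,g_t\rangle=b_t$ and $\langle f_\tau,g_t\rangle=\tau_t$. Both have norm $O(\kappa)$. Set
$$v_{K+1}=f_\tau+\sqrt{1-\|f_\tau\|^2}\,e_{K+1},\qquad v_{K+2}=e_{K+2},$$
$$q=f_b+\mu e_{K+1}+\big(\tfrac35\beta+2\Delta\big)e_{K+2}.$$
Here $\mu=O(\kappa)$ is chosen so that $\langle q,v_{K+1}\rangle=\frac35\beta+\beta\sum_t\tau_t$. Under both distributions, $\langle q,v_t\rangle=b_t$ and $\langle v_{K+1},v_t\rangle=\tau_t$ for $t\le K$.

The coefficient vectors of $q$, $f_\tau$ and $\beta\sum_tg_t$ have length $O(\kappa)$ and do not depend on the choice of the $e_t$. Choose the $e_t$ by applying Lemma 5 to these three vectors. For each $t$, the function $\beta\sum_{s\le t}g_s$ differs from a partial sum of the third expansion by $O(\beta)e_t$. Therefore
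$$\|q\|_\infty,\quad\|f_\tau\|_\infty,\quad\max_t\Big\|\beta\sum_{s\le t}g_s\Big\|_\infty\quad\text{are all }O(\kappa). \tag{14}$$
Every atom is bounded by $6$ and has squared norm $1+O(\kappa)$, so (2) holds strictly.

**The first $K$ steps.** Force MP to select $v_1,\dots,v_K$ in order. Under $\pi_0$, its coefficients solve $L_0c=b$, so $c=\beta\mathbf 1$. Under $\pi_\eta$, they are $c=\beta\mathbf 1-h$, where
$$L_\eta h=\xi,\qquad \xi_t=\beta\eta p\sum_{s\le t}M_{ts}=O(\beta^2).$$
Thus $|\xi|=O(\kappa\beta)$. By Lemma 1, $|h|$ and all the norms $\|\sum_{s\le t}h_sv_s\|$ are $O(\kappa\beta)$.

Together with (12), this shows that under either distribution, for $0\le t\le K$ and $i\le K$,
$$\langle r_t,v_i\rangle=\beta\Big(\sum_{s\le i}T_{is}-\sum_{s\le t}T_{is}\Big)+O(\kappa\beta).$$
The expression in parentheses equals
$$\tfrac25\ \text{ if }i<t,\qquad 0\ \text{ if }i=t,\qquad 1\ \text{ if }i=t+1,\qquad \tfrac35\ \text{ if }i>t+1 .$$
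By (13) and $\Delta\le\kappa^2\beta$, the last two atoms have inner product $\frac35\beta+O(\kappa\beta)$ with every $r_t$. For small $\kappa$, the forced selections are therefore the greedy ones, with gaps at least $\beta/4>\Delta$.

By (8) and (14), the residuals satisfy
$$\|r_t\|_\infty\le O(\kappa)+O(\beta)+\beta|B_t|+6\sqrt K|h|=O(\kappa\bar\sigma)<\sigma .$$

**The last step.** At step $K+1$, the first $K$ atoms have absolute inner products at most $\frac25\beta+O(\kappa\beta)$. Under both distributions, $\langle r_K,v_{K+2}\rangle=\frac35\beta+2\Delta$.

The inner product $\langle r_K,v_{K+1}\rangle$ equals $\frac35\beta$ under $\pi_0$ and $\frac35\beta+\tau^{\mathsf T}h$ under $\pi_\eta$. By (8) and (10), for large $K$,
$$\tau^{\mathsf T}h=\beta\,\varepsilon^{\mathsf T}\xi=\beta^2\eta p\sum_{t=1}^K\big(\alpha_t\cdot B_t+O(\nu)\big)\ge\frac{\beta^2\eta p\nu\ell K}{16}=4\Delta .$$
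So MP selects $v_{K+2}$ under $\pi_0$ and $v_{K+1}$ under $\pi_\eta$, with gap at least $2\Delta$ in both cases. Lemma 4 and (11) complete the proof. ∎

### B.3 A family of instances for OMP

Let $y\in\{0,1\}$. Under $\pi$ we have $y=0$, and under $\pi'$ we have $\Pr(y=1)=\lambda\le1/4$. Then $\mathrm{KL}(\pi\|\pi')\le2\lambda$.

Take $\beta$ with $800\Delta\le\beta\le1/(20\sqrt K)$, and set
$$q=\beta\sum_{t=1}^Ke_t+2\Delta e_{K+2},\qquad v_{K+1}=\tfrac14e_K+\tfrac{\sqrt{15}}4e_{K+1},\qquad v_{K+2}=e_{K+2}.$$
Choose the $e_t$ by Lemma 5, so that every partial sum of $q$ is bounded by $3/16$.

For numbers $z_1=1,z_2,\dots,z_K$, put $f_t=e_t+z_ty$. We will choose $v_1,\dots,v_K$ so that $v_1,\dots,v_t$ and $f_1,\dots,f_t$ have the same span for each $t$. If OMP selects these atoms in order, then under $\pi'$ its residuals are
$$r_t=\Big(q-\beta\sum_{s\le t}e_s\Big)+\lambda S_t\sum_{s\le t}z_se_s-S_ty, \tag{15}$$
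where
$$S_t=\frac\beta{D_t}\sum_{s\le t}z_s,\qquad D_t=1+\lambda\sum_{s\le t}z_s^2 .$$
Indeed, this $r_t$ is orthogonal to $f_1,\dots,f_t$, and $q-r_t=\sum_{s\le t}(\beta-\lambda S_tz_s)f_s$. Under $\pi$, only the term in parentheses in (15) remains. That term is bounded by $3/8$.

During the first $K$ steps, the last two atoms have absolute inner products at most $\beta/4$. Atoms already selected have inner product zero. Put $\rho_t=\lambda|S_tz_t|$. At step $K+1$, the atom $v_{K+2}$ has inner product $2\Delta$. The atom $v_{K+1}$ has absolute inner product $0$ under $\pi$ and $\rho_K/4$ under $\pi'$.

Lemma 4 therefore gives
$$N_{\rm OMP}(k,\Delta,\sigma)\ge\frac{\log(1/\delta)}{6\lambda}, \tag{16}$$
provided that:

1. the atoms satisfy (2) strictly;
2. the atoms $v_1,\dots,v_K$ are selected in order, with gaps greater than $\Delta$;
3. the residuals satisfy $\|r_t\|_\infty<\sigma$;
4. $\rho_K\ge16\Delta$.

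### B.4 Proof of Theorem 2(b)

Set
$$\beta=4\cdot10^5\Delta,\qquad H=\frac\sigma{8\beta},\qquad\lambda=\frac1{H^2K},\qquad K_t=K+100-t .$$
By (4), $\beta$ is in the required range and $H\ge2$. Define
$$\zeta_t=\min\{1.01^{\,t-1},\ HK/K_t\},\qquad z_t=(-1)^{t-1}\zeta_t .$$
Then $\zeta_1=1$ and $1\le\zeta_{t+1}/\zeta_t\le1.01$. Since $HK\le\sigma/\Delta^3$ and $k\ge C\log(\sigma/\Delta)$, we have $\zeta_t=HK/K_t$ for all $t\ge K/2$.

Let $v_1=f_1$ and $v_2=f_2-f_1/3$. For $3\le t\le K$, let
$$v_t=\tfrac35\big(f_t-\tfrac13f_{t-1}-\mu_tf_{t-2}\big),\qquad \mu_t=\frac{\zeta_t+\zeta_{t-1}/3}{\zeta_{t-2}}\in\big[\tfrac43,\,1.36\big].$$
The coefficient of $y$ cancels, so $v_t=\frac35(e_t-\frac13e_{t-1}-\mu_te_{t-2})$. All atoms satisfy (2) strictly.

**The residuals are bounded.** We claim that $D_t\ge K/(2K_t)$. This is clear if $K_t\ge K/2$. Otherwise $t>K/2$, and
$$D_t\ge1+K\sum_{K/2\le s\le t}K_s^{-2}\ge1+K\Big(\frac1{K_t}-\frac2K\Big)\ge\frac K{2K_t}.$$
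The $z_s$ alternate in sign and have nondecreasing absolute values, so $|\sum_{s\le t}z_s|\le\zeta_t$. Consequently, for all $s,t\le K$,
$$|S_t|\le2\beta H=\frac\sigma4,\qquad \lambda|S_t|\zeta_s\le\frac{2\beta}{K_s}\le\frac\beta{50}. \tag{17}$$
The middle term of (15) is bounded by $2\sqrt2\,\beta\sum_sK_s^{-1}\le2\sqrt2\,\beta\sqrt{K/99}<1/8$. Hence $\|r_t\|_\infty<1/2+\sigma/4<\sigma$.

**The selections are greedy.** The following estimates hold under both distributions. At the first step, $v_1$ has inner product $\beta$, and every other atom has absolute inner product at most $2\beta/3$.

Let $1\le t<K$. By (17), $\langle r_t,f_{t+1}\rangle\ge0.98\beta$, and so $\langle r_t,v_{t+1}\rangle\ge0.58\beta$. For $t+2\le i\le K$,
$$|\langle r_t,v_i\rangle|\le\tfrac35\max\Big\{\tfrac23+\tfrac{1.36}{50},\ 1.36-\tfrac23\Big\}\beta\le0.42\beta .$$
All these gaps exceed $\Delta$.

**The last selection changes.** We have $\zeta_K=HK/100$ and $D_K\le1+K/99\le K/50$. Also,
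$$\Big|\sum_{s\le K}z_s\Big|\ge\zeta_K-\zeta_{K-1}=\frac{HK}{10100}.$$
Thus $\rho_K\ge\beta/20200\ge16\Delta$. Since $1/\lambda=\Omega(k\sigma^2/\Delta^2)$, the result follows from (16). ∎

### B.5 Proof of Theorem 3(b)

Set
$$\beta=\frac1{20\sqrt K},\qquad\theta=\frac{400\Delta}\beta=8000\,\Delta\sqrt K,\qquad g=2-\theta .$$
By (4), $\theta\le1/2$. Take $z_t=g^{t-1}$ and $\lambda=\theta g^{2-2K}/12$. Let
$$v_1=e_1+y,\qquad v_t=\frac{f_t-gf_{t-1}}{\sqrt{1+g^2}}=\frac{e_t-ge_{t-1}}{\sqrt{1+g^2}}\quad(2\le t\le K).$$
These atoms satisfy (2) strictly. Only $v_1$ depends on $y$, so the two instances differ in an exponentially small fraction of the entries of one atom.

Since $g\ge3/2$, we have $z_t\le\sum_{s\le t}z_s\le3z_t$ and $1\le D_t\le2$. Hence
$$\rho_t\le3\beta\lambda z_t^2\le\frac{\theta\beta}4,\qquad \rho_K\ge\frac{\beta\lambda z_K^2}2=\frac{\theta\beta}{24}\ge16\Delta .$$
Under both distributions, (15) gives, for $0\le t<K$ and $t+2\le i\le K$,
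$$\langle r_t,v_{t+1}\rangle\ge\frac{(1-\theta/2)\beta}{\sqrt{1+g^2}}>\frac\beta3,\qquad |\langle r_t,v_i\rangle|=\frac{(1-\theta)\beta}{\sqrt{1+g^2}} .$$
The first $K$ gaps are therefore at least $\min\{\theta\beta/(2\sqrt5),\ \beta/12\}>\Delta$. There is no residual constraint, because $\sigma=\infty$. By (16),
$$N_{\rm OMP}(k,\Delta,\infty)\ge\frac{2g^{2K-2}}\theta\log\frac1\delta\ge\frac14\left(2-8000\,\Delta\sqrt k\right)^{2k}\log\frac1\delta .$$
This completes the proof. ∎
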